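# A Short Proof of Large Support for Simplex Factor Models

Claude

*Autonomous unpublished manuscript*

Simplex factor models describe dependence among unordered categorical variables through a latent probability vector. The main theorem of Bhattacharya and Dunson (2012) states that, with enough factors, their prior gives positive probability to every $L_1$ neighborhood of any joint distribution. We prove this theorem with a single entrywise inequality. On an explicit event of positive prior probability, every cell of the model receives at least a prescribed fraction of its target probability, and this forces the two distributions to be close. The proof uses one moment of the beta distribution and needs neither a limiting model nor a continuity argument. It requires no more factors than the original proof, allows empty cells, and gives an explicit lower bound on the prior mass.

KEY WORDS: Contingency table; Minorization; Mixed membership; Nonnegative rank; Prior support; Probability tensor.

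## 1. INTRODUCTION

The joint distribution of $p$ categorical variables is a table whose size grows exponentially with $p$. Latent class models (Goodman 1974) and mixed membership models (Erosheva, Fienberg, and Joutard 2007) describe such tables with few parameters. When one of these models is used to build a prior, it matters whether the prior can reach every table, since the posterior cannot concentrate near a distribution outside the prior's support.

Dunson and Xing (2009) established full support for Dirichlet process mixtures of product multinomials. Kunihama and Dunson (2013) and Russo, Durante, and Scarpa (2017) obtained versions for time-indexed and grouped tables. The usual argument writes the target as a finite mixture and appeals to continuity of the table in the mixture parameters.

Bhattacharya and Dunson (2012, theorem 2.3) proved the corresponding result for the simplex factor model. Here the mixture of product multinomials sits at the boundary of the parameter space, where a Dirichlet concentration parameter $\alpha$ vanishes. Their proof therefore computes the full tensor of Dirichlet moments and finds its limit as $\alpha\to0$ (their proposition 2.2). It then perturbs all the parameters jointly about that limit. This last step, whose details they omit, involves local uniformity of the limit in the mixture weights and control of the error caused by changing the loadings. We know of no other published proof of the theorem.

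In this article, we replace these three steps by one inequality. As in the original proof, we expand the target as a finite mixture and take $\alpha$ small. We then bound the weights and loadings only *from below*. Lower bounds pass directly through sums and products of nonnegative numbers, and unwanted terms can be dropped without being estimated. No upper bound is needed, because the model and the target both sum to one.

The ingredients have precedents. Passing from a minorization to a total variation bound is Doeblin's device from Markov chain theory (Meyn and Tweedie 1993). Dropping part of a mixture is common in proofs of Kullback–Leibler support (Ghosal, Ghosh, and Ramamoorthi 1999). Our moment bound can be read from the Pólya urn (Blackwell and MacQueen 1973), and it also follows from the one-block term in the partition expansion of Do et al. (2025, lemma 1). The contribution here is the way these ideas are combined, and the proof invokes none of the cited results.

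## 2. MODEL AND PRIOR SUPPORT

### 2.1 The Model

Let $y=(y_1,\ldots,y_p)$ with $y_j\in\{1,\ldots,d_j\}$, and let $c=(c_1,\ldots,c_p)$ denote a cell of the table. Write $\mathcal S_{m-1}$ for the simplex of probability vectors of length $m$, and $\Pi$ for the set of probability tensors $\pi=(\pi_c)$. Inequalities between vectors or tensors are entrywise. For $\pi^0\in\Pi$, let

$$
\mathcal N_\epsilon(\pi^0)=\Big\{\pi\in\Pi:\ \|\pi-\pi^0\|_1=\sum_c|\pi_c-\pi^0_c|<\epsilon\Big\}.
$$

The model with $k$ factors has a concentration $\alpha>0$, a vector of positive weights $\nu\in\mathcal S_{k-1}$, and loadings $\lambda_h^{(j)}\in\mathcal S_{d_j-1}$ for $h\le k$ and $j\le p$. Given a latent vector $\eta\sim\mathrm{Diri}(\alpha\nu)$, the $y_j$ are independent with probability vectors $\sum_h\eta_h\lambda_h^{(j)}$. Taking expectations over $\eta$ gives the cell probabilities

$$
\pi_c=\mathrm E\Big\{\prod_{j=1}^p\sum_{h=1}^k\eta_h\lambda^{(j)}_{hc_j}\Big\}. \tag{1}
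$$

### 2.2 Nonnegative Tensor Expansions

The nonnegative PARAFAC rank $r(\pi^0)$ is the least $k$ for which

$$
\pi^0_c=\sum_{h=1}^k w_h\prod_{j=1}^p u^{(j)}_{hc_j},
\qquad w\in\mathcal S_{k-1},\quad u_h^{(j)}\in\mathcal S_{d_j-1}. \tag{2}
$$

Such an expansion always exists. Let $h=(h_1,\ldots,h_p)$ range over the cells, put $w_h=\pi_h^0$, and let $u_h^{(j)}$ be the point mass at $h_j$. Thus $r(\pi^0)\le d_1\cdots d_p$. Adding terms of weight zero gives (2) for every $k\ge r(\pi^0)$.

### 2.3 The Prior and Its Properties

The prior of Bhattacharya and Dunson (2012, secs. 2.3 and 3.1) draws, independently and with positive hyperparameters,

$$
\alpha\sim\mathrm{gamma}(a_\alpha,b_\alpha),\qquad
\lambda_h^{(j)}\sim\mathrm{Diri}(a_{j1},\ldots,a_{jd_j}),\qquad
\nu_h^*\sim\mathrm{beta}(1,\beta)\quad(h<k).
$$

It then sets $\nu_k^*=1$ and $\nu_h=\nu_h^*\prod_{l<h}(1-\nu_l^*)$. Let $Q^{(k)}$ be the resulting distribution of the tensor (1).

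The stick-breaking map is a smooth bijection from $(0,1)^{k-1}$ onto the interior of $\mathcal S_{k-1}$, with smooth inverse

$$
\nu_h^*=\nu_h\Big/\Big(1-\sum_{l<h}\nu_l\Big). \tag{3}
$$

Hence $\nu$, like each $\lambda_h^{(j)}$, has a positive density on the interior of its simplex. (A one-point simplex is given volume one.)

We can now state the large support theorem. All proofs are in the Appendix.

**Theorem 2.1.** *Let $\pi^0\in\Pi$ and $k\ge r(\pi^0)$. Then $Q^{(k)}\{\mathcal N_\epsilon(\pi^0)\}>0$ for every $\epsilon>0$.*

The original statement asserts that some $k$ works, and its proof takes $k=r(\pi^0)$. Theorem 2.1 covers both. Our proof rests on the following implication, valid for $0<t<1$ and any expansion (2):

$$
\alpha\le1-t,\quad \nu\ge tw,\quad \lambda_h^{(j)}\ge tu_h^{(j)}\ \text{ for all }h,j
\qquad\Longrightarrow\qquad \pi\ge t^{2p}\pi^0. \tag{4}
$$

Because the event on the left is explicit, the same argument gives a numerical bound.

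**Corollary 2.2.** *Take the default hyperparameters $a_\alpha=b_\alpha=\beta=1$ and $a_{j1}=\cdots=a_{jd_j}=1$ for all $j$. Let $M=k\{1+\sum_j(d_j-1)\}$ be the number of free parameters. If $r(\pi^0)\le k$ and $0<\epsilon\le2$, then*

$$
Q^{(k)}\{\mathcal N_\epsilon(\pi^0)\}\ \ge\ \frac{1}{2\,(k-1)!}\Big(\frac{\epsilon}{4p}\Big)^{M}.
$$

The hyperprior on $\alpha$ is used in the original proof, although it is absent from the display to which the original statement refers (their equation 9). The next result shows that it cannot be omitted.

**Proposition 2.3.** *Let $p\ge2$ and $d_1,d_2\ge2$. Suppose that under $\pi^0$ the pair $(y_1,y_2)$ equals $(1,1)$ or $(2,2)$, each with probability $1/2$. Then every tensor of the form (1), with any number of factors, satisfies $\|\pi-\pi^0\|_1\ge\alpha/(2+4\alpha)$.*

Thus large support fails if $\alpha$ is fixed or is bounded away from zero.

## 3. DISCUSSION

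The proof of Theorem 2.1 uses only three features of the prior: the parameters are independent, the probability vectors have positive densities, and every interval $(0,\delta)$ has positive probability for $\alpha$. The theorem therefore holds for any prior with these features. Deleting $\alpha$ and the beta moment from the argument also proves large support for finite mixtures of product multinomials, with $t^{p+1}$ in place of $t^{2p}$.

The conclusion of (4) bounds the Kullback–Leibler divergence as well:

$$
\sum_{c:\,\pi_c^0>0}\pi_c^0\log(\pi_c^0/\pi_c)\le 2p\log(1/t).
$$

On a finite table, $L_1$ support and Kullback–Leibler support are equivalent, so the gain is quantitative. Neither this bound nor Corollary 2.2 deteriorates as cells of $\pi^0$ approach zero, which may be useful in studying posterior contraction for sparse tables.

## APPENDIX

### Proof of Theorem 2.1

Write $\pi^0$ as in (2), and choose $t\in(0,1)$ with $2(1-t^{2p})<\epsilon$. Let $A_t$ be the event that

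$$
\alpha\le1-t,\qquad \nu\ge tw,\qquad \lambda_h^{(j)}\ge tu_h^{(j)}\ \text{ for all }h,j.
$$

For any point $u$ of a probability simplex $\mathcal S$, the set $\{x\in\mathcal S:x\ge tu\}$ equals $tu+(1-t)\mathcal S$, and so has positive volume. Each condition defining $A_t$ therefore has positive prior probability. By independence, so does $A_t$.

Fix parameters in $A_t$. Since $\eta_h\sim\mathrm{beta}(\alpha\nu_h,\alpha-\alpha\nu_h)$, or $\eta_1=\nu_1=1$ when $k=1$,

$$
\mathrm E(\eta_h^p)=\nu_h\prod_{s=1}^{p-1}\frac{\alpha\nu_h+s}{\alpha+s}\ \ge\ t^pw_h,
$$

because each fraction is at least $s/(\alpha+s)\ge1-\alpha\ge t$. Expand the product in (1), and keep only the terms that use the same $h$ for every $j$:

$$
\pi_c\ \ge\ \sum_{h=1}^k\mathrm E(\eta_h^p)\prod_{j=1}^p\lambda^{(j)}_{hc_j}
\ \ge\ t^{2p}\sum_{h=1}^k w_h\prod_{j=1}^p u^{(j)}_{hc_j}
\ =\ t^{2p}\pi_c^0.
$$

Both tensors sum to one, so

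$$
\|\pi-\pi^0\|_1=2\sum_c\max(\pi_c^0-\pi_c,\,0)\le2(1-t^{2p})<\epsilon.
$$

Hence $Q^{(k)}\{\mathcal N_\epsilon(\pi^0)\}\ge\mathrm{pr}(A_t)>0$. ∎

### Proof of Corollary 2.2

Put $\delta=\epsilon/(4p)\le1/2$ and $t=1-\delta$. Bernoulli's inequality gives $2(1-t^{2p})<4p\delta=\epsilon$, so it suffices to bound $\mathrm{pr}(A_t)$.

First, $\mathrm{pr}(\alpha\le\delta)=1-e^{-\delta}\ge\delta/2$. Next, $\lambda_h^{(j)}$ is uniform on its simplex, so it lies in $tu_h^{(j)}+\delta\mathcal S_{d_j-1}$ with probability $\delta^{d_j-1}$.

Finally, $\nu_1^*,\ldots,\nu_{k-1}^*$ are independent and uniform, and the Jacobian matrix of (3) is triangular with diagonal entries at least one. The density of $(\nu_1,\ldots,\nu_{k-1})$ is therefore at least one on the interior of the simplex. In these coordinates $tw+\delta\mathcal S_{k-1}$ has volume $\delta^{k-1}/(k-1)!$, which is thus a lower bound for $\mathrm{pr}(\nu\ge tw)$. Multiplying the bounds gives $\mathrm{pr}(A_t)\ge\delta^M/\{2\,(k-1)!\}$. ∎

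### Proof of Proposition 2.3

Let $\rho=\alpha/(1+\alpha)$. The second moments of the Dirichlet distribution satisfy

$$
\mathrm E(\eta_h\eta_l)=\frac{\alpha\nu_h\nu_l+\nu_h1(h=l)}{1+\alpha}\ge\rho\,\nu_h\nu_l.
$$

Multiplying by $\lambda_{h1}^{(1)}\lambda_{l2}^{(2)}$ and summing over $h$ and $l$ shows that, under $\pi$,

$$
\mathrm{pr}(y_1=1,\,y_2=2)\ge\rho\,\mathrm{pr}(y_1=1)\,\mathrm{pr}(y_2=2).
$$

Put $\Delta=\|\pi-\pi^0\|_1/2$. We may assume $\Delta\le1/2$, since otherwise the claim is immediate. The three probabilities above are within $\Delta$ of $0$, $1/2$, and $1/2$, respectively. Hence $\Delta\ge\rho(1/2-\Delta)^2\ge\rho(1/4-\Delta)$, which rearranges to $2\Delta\ge\alpha/(2+4\alpha)$. ∎
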